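# The Exact Price of Sharpness-Aware Lookahead: Universality and Overfitting on Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-Aware Lookahead (SALA) combines two methods meant to improve generalization: Sharpness-Aware Minimization (SAM) and lookahead. Recent stability bounds for SALA favor a small outer learning rate $\alpha$ and need a vanishing perturbation radius $\rho$. It has been unclear whether these features belong to the algorithm or to the proofs.

We determine the worst-case risk of multi-pass SALA on convex interpolation problems. Let $\tau=\alpha\eta kT$ be the effective training time. For smooth losses and $1\le\tau\le n$, the risk is $\Theta(1/\tau+\rho^2\tau)$. For Lipschitz losses, single-example steps, $k\ge2$ and $1\le\tau\le\sqrt n$, it is $\Theta(1/\tau+\sqrt{(\rho+\eta)\tau})$. We also treat Hölder continuous gradients. Consequently, $\rho=O(1/n)$ is necessary for the fast rate $O(1/n)$. Moreover, lookahead can have constant risk where SGD with the same effective learning rate has risk $O(n^{-1/2})$.

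The lower bounds come from a universality theorem. On a suitable smooth convex loss, SAM carries out any prescribed function of the set of training examples, at the largest scale that convexity permits. This holds for every batch size and fixed learning-rate schedule, including arbitrarily small learning rates.

## 1 Introduction

Over-parameterized models have many solutions with low training loss, and the optimizer decides which one is returned. SAM (Foret et al., 2021) tries to select a flat solution by approximately solving

$$\min_{w}\ \max_{\|\varepsilon\|\le\rho}F_S(w+\varepsilon),$$

where $F_S$ is the empirical risk. It replaces the inner maximization by one normalized ascent step. Lookahead (Zhang et al., 2019) runs a base optimizer for $k$ steps of size $\eta$, keeps a fraction $\alpha$ of the displacement, and repeats this for $T$ rounds. SALA uses SAM as the base optimizer (Tan et al., 2024).

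Our starting point is the analysis of SALA by Anonymous (2026). For convex losses with $\beta$-Hölder gradients, their bound on squared stability contains the terms

$$\alpha kT\,\eta^{2/(1-\beta)}+\alpha kT\,\eta\,\rho^{1+\beta}.\tag{1}$$

Neither term decreases with the sample size $n$. That paper controls the second by taking $\rho=O(1/n)$, and reads the factor $\alpha$ as a benefit of lookahead. An upper bound cannot show that so small a radius is needed, or that lookahead does anything a smaller learning rate would not do. This leaves the following question.

> *What do the perturbation radius and the lookahead rate really cost in population risk?*

We answer it in the convex interpolation setting. Our contributions are as follows.

- **Matching bounds.** We determine the worst-case risk of SALA up to constants for smooth losses, and for Lipschitz losses with single-example steps. For intermediate Hölder exponents, the single-example bounds match unless $\alpha$ is doubly exponentially small in $k$ (Theorem 3.1).
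- **Universality of SAM.** On smooth convex losses, SAM stays within distance $O(\rho\sqrt\tau)$ of SGD. We prove that at this scale it can implement an arbitrary function of the set of training examples (Theorem 3.3). Small learning rates, large batches, momentum and lookahead do not prevent this.
- **Lookahead can cause overfitting.** On non-smooth losses the inner loop has the same power, even when $\rho=0$ (Theorem 3.5). Its overfitting term exceeds that of SGD with step size $\alpha\eta$ by a polynomial factor in $1/\alpha$.

### 1.1 Related Works

**Lookahead optimizer.** Zhou et al. (2021) and Li & Lei (2025) bound the risk of SGD-based lookahead through stability. Tan et al. (2024) and Anonymous (2026) do so for SALA. These are upper bounds, and we know of no earlier matching lower bounds for the terms in (1).

**Algorithmic stability and generalization.** Our upper bound follows Hardt et al. (2016), Bassily et al. (2020) and Lei & Ying (2020), and uses the one-step estimate in Lemma B.8 of Anonymous (2026). It is a modest sharpening of those arguments. The main new results are the lower bounds.

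**Overfitting in convex problems.** The closest work is Schliserman, Vansover-Hager & Koren (2025). They show that $N$ steps of full-batch SAM can have risk $\Omega(\eta^2\rho^2N)$ on smooth convex interpolation problems. At fixed training time $\eta N$, this bound vanishes as $\eta\to0$. Ours is $\Omega(\eta\rho^2N)$, which does not vanish and is tight. Vansover-Hager et al. (2025) obtain the rate $1/(\eta N)+\eta\sqrt N$ for multi-pass SGD on Lipschitz losses, corresponding to our case $\beta=0$, $\rho=0$, $\alpha=1$.

Nearly orthogonal codes that penalize unseen examples are due to Feldman (2016). Steering an optimizer by information stored in its iterate goes back to Amir et al. (2021), Livni (2024) and Schliserman, Sherman & Koren (2025), all for non-smooth losses. Abbe & Sandon (2020) prove universality of SGD on non-convex networks.

## 2 Preliminaries

This section fixes the learning problem and the algorithm. Norms are Euclidean. The symbols $\lesssim,\gtrsim,\asymp$ and $C$ involve constants depending only on $\beta$.

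### 2.1 Optimization and Generalization in the Convex Setting

Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from a distribution $\mathcal D$ on a finite set $\mathcal Z$. The empirical and population risks are

$$F_S(w)=\frac1n\sum_{l=1}^n f(w,z_l),\qquad F_{\mathcal D}(w)=\mathbb E_{z\sim\mathcal D}f(w,z).$$

**Assumption 2.1.** *Each $f(\cdot,z):\mathbb R^d\to[0,\infty)$ is convex and differentiable. For a fixed $\beta\in[0,1]$,*
$$\|\nabla f(w,z)-\nabla f(w',z)\|\le\|w-w'\|^\beta .$$

**Assumption 2.2.** *There is a point $w^*$ with $f(w^*,z)=0$ for all $z$, and the initialization satisfies $\|w_0-w^*\|\le1$.*

The two constants equal to one are normalizations. The case $\beta=1$ gives smooth losses, and $\beta=0$ gives Lipschitz losses with no bound on curvature. Under Assumption 2.2, the population risk equals the excess risk.

### 2.2 Sharpness-Aware Lookahead Algorithm

There are $N=kT$ steps, grouped into $T$ rounds of length $k$. Step $i$ draws $b$ independent uniform indices from $\{1,\dots,n\}$, and $f_i$ denotes the average loss on this batch. At the current fast weights $v_i$, it computes

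$$\hat v_i=v_i+\rho\frac{\nabla f_i(v_i)}{\|\nabla f_i(v_i)\|},\qquad G_i=\nabla f_i(\hat v_i),\tag{2}$$

with $0/0=0$, and moves to $v_i-\eta G_i$. Round $t$ starts at $w_{t-1}$. If it ends at $v$, then $w_t=(1-\alpha)w_{t-1}+\alpha v$, where $0<\alpha\le1$.

The case $b=1$ is Algorithm 1 of Anonymous (2026). Taking $\alpha=1$ gives SAM, and taking $\rho=0$ gives SGD-based lookahead. Writing $v_{N+1}=w_T$, we have

$$v_i=w_0-\eta\sum_{j<i}a_{ij}G_j,\qquad a_{ij}=\begin{cases}1&\text{if $i,j$ are in the same round},\\ \alpha&\text{otherwise}.\end{cases}\tag{3}$$

Define

$$\bar w=\frac1N\sum_{i=1}^Nv_i,\qquad \tau=\alpha\eta N,\qquad Q(\eta)=\rho^{1+\beta}+\eta^{\frac{1+\beta}{1-\beta}},$$

where the last term is zero if $\beta=1$. The quantity in (1) is $\tau Q(\eta)$. We also put

$$\vartheta=\frac{2\beta}{1+\beta},\qquad \bar\eta=\alpha^{\vartheta^{\lfloor k/2\rfloor}}\eta .$$

**Assumption 2.3 (multi-pass training).** *The parameters satisfy $0<\eta\le1/4$, $0\le\rho\le1$, $\alpha T\ge1$, $\tau\ge1$, $N\ge8$ and $bN\ge3n\log(2n)$.*

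The condition $\alpha T\ge1$ implies

$$\sum_{j<i}a_{ij}\le\alpha N+k\le2\alpha N,\qquad \sum_{i=j+1}^Na_{ij}\le2\alpha N.\tag{4}$$

For fixed parameters, let $\mathcal R$ be the supremum of $\mathbb EF_{\mathcal D}(\bar w)$ over all dimensions and all problems satisfying Assumptions 2.1 and 2.2.

## 3 Main Results

We first state the risk bounds and then the two universality theorems behind them. The proofs are in the appendix.

### 3.1 Tight Learning Guarantees for SALA

**Theorem 3.1.** *Suppose Assumption 2.3 holds.*

*(a) Under Assumptions 2.1 and 2.2, $\mathbb EF_S(\bar w)\lesssim1/\tau+Q(\eta)$. If $\tau\le n^{(1+\beta)/2}$, then*
$$\mathcal R\lesssim\frac1\tau+\big(\tau Q(\eta)\big)^{\frac{1+\beta}2}.$$

*(b) For all $b$ and $k$,*
$$\mathcal R\gtrsim\frac1\tau+\big(\tau\rho^{1+\beta}\big)^{\frac{1+\beta}2}.$$

*(c) If $b=1$ and $k\ge2$, then*
$$\mathcal R\gtrsim\frac1\tau+\big(\tau Q(\bar\eta)\big)^{\frac{1+\beta}2}.$$

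*The lower bounds hold in dimension $O(nN)$, and also hold with $w_T$ in place of $\bar w$.*

**Remark 3.2.** In the range of (a), the theorem gives

$$\mathcal R\asymp\frac1\tau+\rho^2\tau\quad(\beta=1),\qquad\quad \mathcal R\asymp\frac1\tau+\sqrt{(\rho+\eta)\tau}\quad(\beta=0,\ b=1,\ k\ge2).$$

For $0<\beta<1$, (a) and (c) match whenever $\alpha\ge\exp(-\vartheta^{-\lfloor k/2\rfloor})$, since then $\bar\eta\ge\eta/e$. We do not determine the exact dependence on $\eta$ for smaller $\alpha$, or for $b>1$ with $\beta<1$. The case $k=1$ is simply SAM with step size $\alpha\eta$.

### 3.2 Universality of SAM

The next theorem applies to every method of the form

$$v_i=w_0-\sum_{j<i}h_{ij}G_j\qquad(1\le i\le N+1),\tag{5}$$

where $G_j$ is given by (2) and the coefficients are fixed, with $h_{ij}\ge0$ and $h_{i,i-1}>0$. This includes learning-rate schedules, momentum and lookahead. Let $A_j\subseteq\mathcal Z$ be the set of examples used before step $j$.

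**Theorem 3.3.** *Fix $\beta\in[0,1]$, $0<\rho\le1$, a batch size, and a method (5) with $\sum_{j<i}h_{ij}\le H$ for all $i$, where $H\ge1$. Let $\Phi_1,\dots,\Phi_N$ be arbitrary maps from subsets of $\mathcal Z$ to the unit ball of $\mathbb R^p$.*

*There are a loss and an initialization satisfying Assumptions 2.1 and 2.2, in dimension $p+O(N|\mathcal Z|)$, with the following property. For every sequence of batches, the last $p$ coordinates of $v_i$ are exactly*
$$y(v_i)=\frac1{320}\sqrt{\frac{\rho^{1+\beta}}H}\ \sum_{j<i}h_{ij}\,\Phi_j(A_j).$$
*The distance $\|w_0-w^*\|$ and all losses $f(v_i,z)$ can be made arbitrarily small.*

**Remark 3.4.** Take $\Phi_j=0$ during an initial period that covers the training set, and $\Phi_j=\Phi$ afterwards. On a smooth convex loss, SALA then outputs a multiple of $\Phi(\{z_1,\dots,z_n\})$. If the initial period is at most half the run, the multiplier has order $\rho\sqrt\tau$. No continuity or stability is required of $\Phi$.

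This scale is the largest possible. Let $w_T'$ be the output with $\rho=0$ on the same batches. For any convex $1$-smooth loss and $\eta\le1/4$, Lemma A.1(iii) and convexity of the squared norm give $\|w_T-w_T'\|^2\lesssim\rho^2\tau$. With $F^*=\inf F_{\mathcal D}$, smoothness then gives

$$F_{\mathcal D}(w_T)-F^*\le2\big(F_{\mathcal D}(w_T')-F^*\big)+C\rho^2\tau,$$

even without interpolation. Thus convexity limits the size of SAM's implicit bias, but does not limit how that bias depends on the data.

### 3.3 Byproduct: Universality of the Lookahead Loop

Call a step *late* if its position in its round exceeds $k/2$.

**Theorem 3.5.** *Let $\beta<1$, $b=1$, $k\ge2$, $\eta\le1$, $\alpha T\ge1$ and $\rho\ge0$. For any maps $\Phi_j$ as above, there are a loss and an initialization satisfying Assumptions 2.1 and 2.2, in dimension $p+O(N|\mathcal Z|)$, such that for every sequence of examples SALA satisfies*
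$$y(v_i)=c_\beta\sqrt{\frac{\bar\eta^{(1+\beta)/(1-\beta)}}\tau}\sum_{j<i,\ j\text{ late}}\eta\,a_{ij}\,\Phi_j(A_j).$$
*Here $c_\beta>0$ depends only on $\beta$.*

**Remark 3.6.** Both theorems exploit gradients evaluated away from the point that is retained. SAM reaches such points by its ascent step. Lookahead reaches them by its inner steps, whose length is not reduced by $\alpha$.

## 4 Impact of Lookahead

Table 1 compares these results with the closest earlier bounds.

**Table 1:** Bounds for convex losses, under the conditions of the respective results.

| Algorithm | Reference | Loss | Result |
|---|---|---|---|
| SGD | Vansover-Hager et al. (2025) | Lipschitz | risk $\Theta(1/\tau+\sqrt{\eta\tau})$ |
| Full-batch SAM | Schliserman, Vansover-Hager & Koren (2025) | smooth | risk $\Omega(\eta\rho^2\tau)$ |
| SALA | Anonymous (2026) | Hölder | squared stability $O(\tau Q(\eta))$ plus terms decreasing in $n$ |
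| SALA | This paper | smooth | risk $\Theta(1/\tau+\rho^2\tau)$ |
| SALA | This paper | Lipschitz | risk $\Theta(1/\tau+\sqrt{(\rho+\eta)\tau})$ |

**Trade-off of the radius $\rho$.** For smooth losses, Theorem 3.1(b) gives $\mathcal R\gtrsim\rho$ throughout Assumption 2.3, regardless of $n$. Conversely, $\tau=n$ and $\rho=O(1/n)$ give $\mathcal R=O(1/n)$. The radius $1/n$ used by Anonymous (2026) is therefore, up to a constant, the largest that preserves this rate.

The cause is the one-step approximation in SAM. Suppose $\beta=b=1$ and $\tau\le n$, and let $\hat v_i$ maximize $f_i$ exactly over the ball of radius $\rho$ around $v_i$. The risk is then $O(1/\tau+\rho^2+\eta\rho^2\tau)$, as shown in Appendix A.2. A small learning rate removes the growing term for this idealized method, whereas it cannot do so for SAM.

**Trade-off of the learning rates $\eta,\alpha$.** For smooth losses, $\alpha$, $\eta$, $k$ and $T$ affect the worst-case rate only through their product. Decreasing $\alpha$ has the same effect on that rate as stopping earlier.

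For $\beta<1$, lookahead is worse than lowering the learning rate. Take $\rho=0$, $b=1$ and $k\ge2$. SGD with step size $\alpha\eta$ has the same $N$ and $\tau$, but

$$\frac{Q(\bar\eta)}{Q(\alpha\eta)}\ge\alpha^{(\vartheta-1)\frac{1+\beta}{1-\beta}}=\frac1\alpha .$$

For example, let $\beta=0$, let $n\ge16$ be even, and set

$$N=n^2,\qquad k=2,\qquad \eta=n^{-1/2},\qquad \alpha=1/n.$$

Both methods have expected training loss $O(n^{-1/2})$. SGD has population risk $O(n^{-1/2})$ on every problem in the class. Lookahead has population risk $\Omega(1)$ on one of them.

**Trade-off of the number of passes.** If each example is used only once, Step 1 of Appendix A.2 bounds the population risk by $O(1/\tau+Q(\eta))$. The lower-bound proof needs only that the first half of the run visits every example. Under reshuffling, the term $\rho^2\tau$ therefore appears after two epochs.

## 5 Conclusion

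On convex losses, SAM can implement arbitrary functions of the set of training examples, and so can lookahead when the loss is non-smooth. This yields matching risk bounds and shows that the sample-independent terms in the stability analysis of SALA reflect real overfitting. These are worst-case results in exact arithmetic, and the hard losses depend on the hyperparameters. They show that an explanation of the practical benefits of SALA must use more than convexity, smoothness and interpolation.

## A Proofs of the Main Results

### A.1 Lemmas

We write $Q=Q(\eta)$ and use the convention $0^0=1$.

**Lemma A.1.** *Let $\phi$ satisfy Assumption 2.1, with $\phi(w^*)=0$. Let $\eta\le1/4$, $\|\hat v-v\|\le\rho$ and $\|\hat v'-v'\|\le\rho$. Put $G=\nabla\phi(\hat v)$ and $G'=\nabla\phi(\hat v')$. Then:*

*(i) $\|\nabla\phi(w)\|^{1+\beta}\le2\phi(w)^\beta$.*

*(ii) $\phi(w)\le3\phi(w')+3\|w-w'\|^{1+\beta}$.*

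*(iii) $\|(v-\eta G)-(v'-\eta G')\|^2\le\|v-v'\|^2+C\eta Q$.*

*(iv) $\|v-\eta G-w^*\|^2\le\|v-w^*\|^2-\eta\phi(\hat v)+C\eta Q$.*

*Part (iii) uses only convexity and the Hölder condition.*

*Proof.* The Hölder condition gives
$$\phi(w)\le\phi(w')+\langle\nabla\phi(w'),w-w'\rangle+\frac{\|w-w'\|^{1+\beta}}{1+\beta}.$$
For $\beta>0$, minimize the right side over $w$ and use $\phi\ge0$ and $(1+1/\beta)^\beta\le2$. This proves (i). For $\beta=0$, (i) follows from $\nabla\phi(w^*)=0$. The same display, (i) and Young's inequality prove (ii).

For (iii), let $\Delta=\|G-G'\|$. When $\beta>0$, convexity and the Hölder condition imply (Lei & Ying, 2020)
$$\langle G-G',\hat v-\hat v'\rangle\ge\frac{2\beta}{1+\beta}\Delta^{(1+\beta)/\beta}.$$
The squared distance therefore increases by at most
$$\eta\Big(\eta\Delta^2+4\rho\Delta-\frac{4\beta}{1+\beta}\Delta^{(1+\beta)/\beta}\Big).$$
For $0<\beta<1$, Young's inequality bounds the bracket by $CQ$. For $\beta=1$, the bracket is at most $4\rho\Delta-\Delta^2\le4\rho^2$. For $\beta=0$, monotonicity and $\Delta\le1$ bound the increase by $\eta(\eta+4\rho)$.

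For (iv), convexity bounds the increase by $\eta(-2\phi(\hat v)+2\rho\|G\|+\eta\|G\|^2)$. By (i) and Young's inequality, each of the last two terms in the bracket is at most $\phi(\hat v)/2+CQ$. When $\beta=1$, the last term is handled by $\eta\le1/4$. ∎

The next lemma lets us prescribe gradients using a maximum of affine functions, which we call *pieces*.

**Lemma A.2.** *Let $M$ be the maximum of zero and finitely many affine functions $\ell$. Suppose each $\ell$ has slope $g_\ell\ne0$ and is assigned a reach $r_\ell>0$ with $\|g_\ell\|\le r_\ell^\beta/8$. There is a convex differentiable function $\phi$ such that:*

*(i) $\nabla\phi$ is $\beta$-Hölder with constant $1/2$, and $\|\nabla\phi\|\le\max_\ell\|g_\ell\|$.*

*(ii) $0\le\phi\le M$, and $\phi\ge\ell-r_\ell\|g_\ell\|$ for every $\ell$.*

*(iii) If $\ell=M$ on the segment from $w$ to $w-r_\ell g_\ell/\|g_\ell\|$, then $\nabla\phi(w)=g_\ell$.*

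*Proof.* For $\beta>0$, define
$$\phi(w)=\min_x\Big\{M(x)+\frac{\|w-x\|^{1+\beta}}{4(1+\beta)}\Big\},\qquad J(g)=(4\|g\|)^{1/\beta}\frac g{\|g\|},\quad J(0)=0.$$
The function $\phi$ is convex, and $0\le\phi\le M$. A point $x$ attains the minimum exactly when $w=x+J(g)$ for some $g\in\partial M(x)$. In that case a differentiable function with gradient $g$ touches $\phi$ from above at $w$, so $\nabla\phi(w)=g$. This gives the bound on $\|\nabla\phi\|$. Since $\|J(g_\ell)\|\le r_\ell$, it also proves (iii).

Replacing $M$ by $\ell$ in the minimum gives the minimizer $w-J(g_\ell)$, which proves the lower bound in (ii).

For $s\ge2$ we have the standard inequality $\langle\|g\|^{s-2}g-\|g'\|^{s-2}g',g-g'\rangle\ge2^{2-s}\|g-g'\|^s$. Apply it with $s=1+1/\beta$, $g=\nabla\phi(w)$ and $g'=\nabla\phi(w')$. Monotonicity of $\partial M$ gives
$$\langle g-g',w-w'\rangle\ge\langle g-g',J(g)-J(g')\rangle\ge(2\|g-g'\|)^{1+1/\beta},$$
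which proves (i).

For $\beta=0$, use the same construction with an exponent $\beta'\in(0,1]$ so small that $2^{-1/\beta'}\le\min_\ell r_\ell$. Again $\|J(g_\ell)\|\le r_\ell$. Part (i) holds because all gradients have norm at most $1/8$. ∎

**Lemma A.3.** *There are unit vectors $c_A\in\mathbb R^q$, indexed by $A\subseteq\mathcal Z$, with $q=O(|\mathcal Z|)$ and $0\le\langle c_A,c_{A'}\rangle\le10^{-3}$ for $A\ne A'$.*

*Proof.* Let $\chi=1/2000$. By Hoeffding's inequality and a union bound, there are normalized sign vectors $c'_A$ in dimension $O(|\mathcal Z|)$ whose pairwise inner products lie in $[-\chi,\chi]$. Set $c_A=(\sqrt\chi,\sqrt{1-\chi}\,c'_A)$. ∎

### A.2 Proof of Theorem 3.1(a)

**Step 1: training loss.** Sum Lemma A.1(iv) over a round, and apply convexity of the squared norm to the outer update. This gives
$$\|w_t-w^*\|^2\le\|w_{t-1}-w^*\|^2-\alpha\eta\sum_{i\text{ in round }t}\big(f_i(\hat v_i)-CQ\big).$$
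Hence every run satisfies
$$\frac1N\sum_{i=1}^Nf_i(\hat v_i)\le\Lambda:=\frac1\tau+CQ.\tag{6}$$
By Lemma A.1(ii), $f_i(v_i)\lesssim f_i(\hat v_i)+Q$. Also $\mathbb Ef_i(v_i)=\mathbb EF_S(v_i)$. Convexity now gives $\mathbb EF_S(\bar w)\lesssim\Lambda$.

**Step 2: removing one example.** Fix $l$. Run SALA with the same indices, replacing the loss by zero whenever index $l$ is drawn. Its iterates $v_i^{(l)}$ and their average $\bar w^{(l)}$ are independent of $z_l$.

Let $n_{il}$ count the occurrences of $l$ in batch $i$, and put
$$d_{il}=\frac{\eta\,n_{il}}b\|\nabla f(\hat v_i,z_l)\|.$$
Apply Lemma A.1(iii) to the part of $f_i$ shared by the two runs. Step $i$ changes their distance from $\delta$ to at most $\sqrt{\delta^2+C\eta Q}+d_{il}$. By induction,
$$\|v_i-v_i^{(l)}\|\le\Big(C\eta Q\sum_{j<i}a_{ij}\Big)^{1/2}+\sum_{j<i}a_{ij}d_{jl}.$$
For inner steps, this uses $\sqrt{(\sqrt E+B)^2+e}\le\sqrt{E+e}+B$ for nonnegative $E,B,e$. For outer steps, it uses the triangle inequality and concavity of the square root. Averaging over $i$ and using (4), we obtain
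$$\delta_l:=\|\bar w-\bar w^{(l)}\|\lesssim\sqrt{\tau Q}+B_l,\qquad B_l=\alpha\sum_id_{il}.$$

**Step 3: bounding $B_l$.** Define
$$p_l=\frac1{bN}\sum_in_{il},\qquad \Lambda_l=\frac1{bN}\sum_in_{il}f(\hat v_i,z_l).$$
Lemma A.1(i) and Hölder's inequality give $B_l^{1+\beta}\le2\tau^{1+\beta}p_l\Lambda_l^\beta$. By (6), $\sum_l\Lambda_l\le\Lambda$.

Each count $bNp_l$ is binomial, so
$$\mathbb E\max_l bNp_l\le\log\sum_l\mathbb Ee^{bNp_l}\le\log n+(e-1)\frac{bN}n\lesssim\frac{bN}n.$$
Concavity of $x\mapsto x^\beta$ therefore yields
$$\frac1n\sum_l\mathbb EB_l^{1+\beta}\lesssim(\tau/n)^{1+\beta}\Lambda^\beta\le\tau^{\beta-1}\Lambda^\beta\le\Lambda.$$
Here we used $\tau^2\le n^{1+\beta}$ and $\Lambda\ge1/\tau$.

**Step 4: population risk.** Independence gives $\mathbb EF_{\mathcal D}(\bar w^{(l)})=\mathbb Ef(\bar w^{(l)},z_l)$. Two applications of Lemma A.1(ii) then give
$$\mathbb EF_{\mathcal D}(\bar w)\lesssim\mathbb Ef(\bar w,z_l)+\mathbb E\delta_l^{1+\beta}.$$
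Averaging over $l$ bounds the risk by a constant times $\Lambda+(\tau Q)^{(1+\beta)/2}$. The term $Q$ in $\Lambda$ is absorbed because $Q\le2$ and $\tau\ge1$. ∎

**Exact maximization.** Suppose $\beta=b=1$ and the perturbation is an exact maximizer. Then $G$ is a subgradient of the convex function $v\mapsto\max_{\|\varepsilon\|\le\rho}\phi(v+\varepsilon)$. In Lemma A.1(iii) we thus have
$$\langle G-G',v-v'\rangle\ge\max\{0,\Delta^2-2\rho\Delta\}.$$
The squared distance cannot increase if $\Delta\ge4\rho$, and otherwise increases by at most $16\eta^2\rho^2$. Using this in Step 2 gives the bound stated in Section 4.

### A.3 Proof of Theorem 3.3

The loss has two kinds of pieces. A very small *pointer* is active at the iterate and selects the ascent direction. A *wall* is active at the perturbed point. Its gradient moves $y$ and selects the next pointer.

**Step 1: construction.** Write
$$w=(x_1,\dots,x_N,\ u_1,\dots,u_{N+1},\ y),$$
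where $x_i\in\mathbb R^q$, $u_i\in\mathbb R^{\mathcal Z\cup\{*\}}$ and $y\in\mathbb R^p$. Here $*$ is an extra symbol. Let $e_A$ be the indicator vector of $A\cup\{*\}$.

A *tag* is either $e_\emptyset$ or the average of $e_{A\cup\{z\}}$ over the examples $z$ of some batch, for some $A$. There are finitely many tags. Their entries are nonnegative and their norms lie in $[1,K]$, where $K=\sqrt{|\mathcal Z|+1}$. Let $\mathcal T$ be the set of tags normalized to unit length. For $\nu\in\mathcal T$, let $A(\nu)$ be its support with $*$ removed.

Set
$$\gamma=\rho^\beta/320,\qquad \kappa=\sqrt{\rho^{1-\beta}/H}\le1,\qquad h_{i0}=1.$$
Choose positive numbers $\epsilon_N,\dots,\epsilon_0$, in this order, so small that $K\epsilon_j\le\gamma$ for all $j$ and
$$Kh_{ij}\epsilon_j<h_{i,i-1}\epsilon_{i-1}\qquad(0\le j<i-1\le N).\tag{7}$$
The initialization has $u_1=\epsilon_0e_\emptyset$ and all other blocks zero.

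For $1\le i\le N$, $\nu\in\mathcal T$ and $A\subseteq\mathcal Z$, define
$$P_{i,\nu}(w)=\langle\nu,u_i\rangle+\langle c_{A(\nu)},x_i\rangle,$$
$$W_{i,A,z}(w)=\gamma\Big(\langle c_A,x_i\rangle-\kappa\langle\Phi_i(A),y\rangle-\frac\rho2\Big)-\epsilon_i\langle e_{A\cup\{z\}},u_{i+1}\rangle.$$
Let $f(\cdot,z)$ be the function given by Lemma A.2 for the pointers $\epsilon P_{i,\nu}$ and the walls $W_{i,A,z}$.

Every wall has slope of norm at most $2\gamma\le(\rho/20)^\beta/8$, so we give it reach $\rho/20$. The number $\epsilon>0$ and the reach of the pointers are chosen below. All pieces are nonpositive at the origin, so we may take $w^*=0$.

**Step 2: the claimed trajectory.** Let $\xi_1=e_\emptyset$, and let $\xi_{i+1}$ be the average of $e_{A_i\cup\{z\}}$ over batch $i$. Put $\nu_i=\xi_i/\|\xi_i\|$, so that $A(\nu_i)=A_i$.

We prove by induction that $G_i$ is the batch average of $\nabla W_{i,A_i,z}$. If this holds before step $i$, the blocks of $v_i$ are
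$$x_j=-h_{ij}\gamma c_{A_j}\ \ (j<i),\qquad u_j=h_{i,j-1}\epsilon_{j-1}\xi_j\ \ (j\le i),\qquad y=\gamma\kappa\sum_{j<i}h_{ij}\Phi_j(A_j),\tag{8}$$
and all other blocks vanish. In particular,
$$\kappa\|y\|\le\gamma\kappa^2H=\rho/320.$$
Over all sequences of batches, (8) defines a finite set of points that does not depend on $\epsilon$.

**Step 3: the ascent direction.** At the point (8), every wall is at most $\gamma\rho(1/320-1/2)<0$, because code inner products and tag entries are nonnegative. Also $P_{i,\nu_i}=\|u_i\|>0$. Every other $P_{j,\nu}$ is strictly smaller:

- For $j=i$, this follows from strict Cauchy–Schwarz.
- For $j<i$, we have $P_{j,\nu}\le\|u_j\|<\|u_i\|$ by (7).
- For $j>i$, we have $P_{j,\nu}=0$.

These finitely many strict inequalities persist within a common distance $r_0>0$ of the points (8). Give the pointers reach $r_0$, and require $\sqrt2\,\epsilon\le r_0^\beta/8$. Lemma A.2(iii) gives $\nabla f(v_i,z)=\epsilon\nabla P_{i,\nu_i}$ for every $z$.

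Normalization cancels $\epsilon$. The ascent step therefore adds $\rho c_{A_i}/\sqrt2$ to $x_i$ and $\rho\nu_i/\sqrt2$ to $u_i$, and changes no other block.

**Step 4: the descent direction.** Within distance $\rho/20$ of $\hat v_i$, each wall differs from its value at $\hat v_i$ by at most $\gamma\rho/10$. Throughout this ball,
$$W_{i,A_i,z}\ge\gamma\rho\Big(\frac1{\sqrt2}-\frac12-\frac1{320}-\frac1{10}\Big)>\frac{\gamma\rho}{10}.$$
Every other wall of $f(\cdot,z)$ is at most
$$\gamma\rho\Big(10^{-3}-\frac12+\frac1{320}+\frac1{10}\Big)<0.$$
Choose $\epsilon$ so small that all pointers are below $\gamma\rho/10$ on these finitely many balls. Lemma A.2(iii) gives $\nabla f(\hat v_i,z)=\nabla W_{i,A_i,z}$, which completes the induction.

The formula for $y$ follows from (8). Finally, $\|w_0\|=\epsilon_0$ and $f(v_i,z)\le\epsilon\|u_i\|$, and both can be made arbitrarily small. ∎

### A.4 Proof of Theorem 3.5

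Here each step erases a code from one block and writes the updated code into the next. The outer update shrinks the code by $\alpha$, and the following inner steps enlarge it again.

**Step 1: scales.** Let $c=1280^{-1/(1-\beta)}$, and define
$$\sigma_j=c\,\eta^{\frac1{1-\beta}}\,\alpha^{\frac\beta{1-\beta}\vartheta^{j-2}}\quad(2\le j\le k),\qquad \sigma_1=\sigma_2/2.$$
This sequence is nondecreasing. If step $i$ has position $j$ in its round, put $s_i=\sigma_j$. Also put $s_{N+1}=\sigma_1$. Define
$$U_i=\begin{cases}\alpha s_i^2&\text{if step $i$ starts a round},\\ s_i^2&\text{otherwise},\end{cases}\qquad m_i=\max\{s_i,s_{i+1}\}.$$
We have
$$m_i^{1+\beta}\le4c^{1-\beta}\eta\,U_i^\beta=\frac{\eta\,U_i^\beta}{320}.\tag{9}$$
At position $1$, this follows from $\sigma_2^{1-\beta}=c^{1-\beta}\eta\alpha^\beta$. At positions $2\le j<k$, it follows from $\sigma_{j+1}^{1+\beta}=c^{1-\beta}\eta\,\sigma_j^{2\beta}$. At position $k$, it follows from $\sigma_k^{1-\beta}\le c^{1-\beta}\eta$.

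Set
$$s_*=\sigma_{\lfloor k/2\rfloor+1},\qquad \pi=\frac{s_*}{4\sqrt{\alpha N}},\qquad Y=2\pi\alpha N.$$
Let $\pi_i=\pi$ at late steps and $\pi_i=0$ otherwise. Late steps have $U_i=s_i^2\ge s_*^2$. Thus, for every $i$,
$$\pi_i\le s_i/4,\qquad 2\pi_iY\le U_i/4.\tag{10}$$

**Step 2: construction.** Write $w=(x_1,\dots,x_{N+1},y)$ with $x_i\in\mathbb R^q$. The initialization has $x_1=\alpha s_1c_\emptyset$ and all other blocks zero. For $1\le i\le N$, define
$$L_{i,A,z}(w)=s_i\langle c_A,x_i\rangle-s_{i+1}\langle c_{A\cup\{z\}},x_{i+1}\rangle-\pi_i\big(\langle\Phi_i(A),y\rangle+Y\big).$$
Let $f(\cdot,z)$ be given by Lemma A.2 for the pieces $L_{i,A,z}/\eta$, with reaches $r_i=U_i/(20m_i)$. Their slopes have norm at most $2m_i/\eta$, which is at most $r_i^\beta/8$ by (9). Again $w^*=0$ has zero loss, and $\|w_0\|\le1$.

**Step 3: the claimed trajectory.** We prove that $\eta G_i=\nabla L_{i,A_i,z}$, where $z$ is the example used at step $i$. Suppose this holds before step $i$, and let $i_0$ be the first step of the current round. The $x$-blocks of $v_i$ are then as follows, with all others zero:

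- If $i=i_0$, then $x_i=\alpha s_ic_{A_i}$.
- If $i>i_0$, then $x_i=s_ic_{A_i}$ and $x_{i_0}=-(1-\alpha)\sigma_1c_{A_{i_0}}$.

Indeed, each step after the first in a round erases its own block exactly. The outer update cancels block $i_0$, because $(1-\alpha)\alpha-\alpha(1-\alpha)=0$, and multiplies the newly written block by $\alpha$. Moreover,
$$y(v_i)=\sum_{j<i}a_{ij}\pi_j\Phi_j(A_j),\tag{11}$$
so $\|y(v_i)\|\le Y$ by (4).

**Step 4: the active piece.** Write $L=L_{i,A_i,z}$ and $g=\nabla L$. By (10), $L(v_i)\ge3U_i/4$.

Let $L'=L_{j,A,z}$ be any other piece, with slope $g'$. Its last term is nonpositive at $v_i$. Its $x$-terms can be positive only in two cases:

- If $j=i$ and $A\ne A_i$, they are at most $10^{-3}U_i$.
- If $j=i_0-1$ and $i>i_0$, they are at most $\sigma_1^2\le U_i/4$.

Hence $L'(v_i)\le U_i/4$. We also have
$$-2\|g\|^2\le\langle g',g\rangle\le\|g\|^2.\tag{12}$$
To see this, note that $\|g\|^2\ge s_i^2+s_{i+1}^2$. The $y$-blocks contribute at most $s_i^2/16$ in absolute value. The contribution of the $x$-blocks lies in $[-m_i^2,0]$ if $j\ne i$, and in $[0,10^{-3}s_i^2+s_{i+1}^2]$ if $j=i$.

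Since $r_i\|g\|\le U_i/10$, on the segment from $v_i$ to $v_i-r_ig/\|g\|$ we have
$$L\ge0.65\,U_i,\qquad L'\le0.45\,U_i.$$
By (12), $L$ also stays maximal and positive when we move from $v_i$ in the direction $g$. Lemma A.2(iii) therefore gives gradient $g/\eta$ at both $v_i$ and $\hat v_i=v_i+\rho g/\|g\|$. This completes the induction, for every $\rho\ge0$.

Finally, $s_*^2=c^2\eta\,\bar\eta^{(1+\beta)/(1-\beta)}$ and $\alpha N=\tau/\eta$. Substituting these into (11) proves the theorem with $c_\beta=c/4$. ∎

### A.5 Proof of Theorem 3.1(b) and (c)

Since $\mathcal R$ is a supremum, it suffices to give a separate problem for each term.

**The term $1/\tau$.** In one dimension, take $w_0=1$ and $w^*=0$. Apply Lemma A.2 to the single piece $w/(16\tau)$ with reach $1/2$, and use the resulting loss for every example. By (3) and (4), all iterates are at least $7/8$. Lemma A.2(ii) then gives loss at least $3/(128\tau)$ at both $\bar w$ and $w_T$.

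**The overfitting terms.** Let $\mathcal D$ be uniform on $\mathcal Z=\{1,\dots,2n\}$, and let $A_S=\{z_1,\dots,z_n\}$. Take $p=q$ and
$$\Phi_j(A)=\begin{cases}c_A&j>N/2,\\0&j\le N/2.\end{cases}$$
We treat two cases together.

- For $Q_*=\rho^{1+\beta}>0$, use Theorem 3.3 with $h_{ij}=\eta a_{ij}$ and $H=2\tau$. Let $I$ be the set of steps $j>N/2$.
- For $Q_*=\bar\eta^{(1+\beta)/(1-\beta)}$ with $\beta<1$, use Theorem 3.5. Let $I$ be the set of late steps $j>N/2$.

In both cases $|I|\ge N/4$. The constructed loss $f$ has Hölder constant $1/2$ and vanishes at the origin. In both constructions, $y(\hat v_i)-y(v_i)$ is a nonpositive multiple of $\Phi_i(A_i)$.

Let $\mathcal E$ be the event that the first $\lfloor N/2\rfloor$ batches contain every index. Its complement has probability at most $n\exp(-bN/(3n))\le1/2$. On $\mathcal E$,
$$y(v_i)=Y_i\,c_{A_S},\qquad Y_i=\lambda\sum_{j\in I,\ j<i}\eta a_{ij},\qquad \lambda\asymp\sqrt{Q_*/\tau}.$$
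Put $D=2\lambda\tau\asymp\sqrt{\tau Q_*}$. Then $0\le Y_i\le D$ and $Y_{N+1}\ge D/8$. Since $N\ge8$,
$$\frac1N\sum_{i=1}^NY_i\ge\frac{\lambda\alpha\eta}N\sum_{j\in I}(N-j)\ge\frac{\lambda\alpha\eta\,|I|(|I|-1)}{2N}\ge\frac D{128}.$$

Now set $r=D/1000$. Let $\psi(y,z)$ be given by Lemma A.2 for the pieces
$$\frac{r^\beta}8\big(\langle c_A,y\rangle-r\big),\qquad A\subseteq\mathcal Z\setminus\{z\},$$
each with reach $r$. The loss $f+\psi$ satisfies Assumptions 2.1 and 2.2 and has dimension $O(nN)$.

If $z\in A_S$, every set $A$ above differs from $A_S$. Hence $\psi(tc_{A_S},z)=0$ for all $t\le D$, and its gradient vanishes at these points. On $\mathcal E$, both $y(v_i)$ and $y(\hat v_i)$ have this form. By induction, adding $\psi$ leaves the trajectory unchanged.

If $z\notin A_S$, the piece with $A=A_S$ is present. On $\mathcal E$, Lemma A.2(ii) gives, at both $\bar w$ and $w_T$,
$$\psi\ge\frac{r^\beta}8\Big(\frac D{128}-2r\Big)\gtrsim D^{1+\beta}.$$
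A fresh example lies outside $A_S$ with probability at least $1/2$, and $\Pr(\mathcal E)\ge1/2$. All losses are nonnegative, so the expected population risk is at least a constant times
$$D^{1+\beta}\asymp(\tau Q_*)^{(1+\beta)/2}.$$
This proves (b) and (c). ∎
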